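# THE BEST POSSIBLE ORDER OF CONVERGENCE OF A SEQUENTIAL PENALTY FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould showed that a sequential quadratic penalty method can converge with any order below two while evaluating the problem functions and their first two derivatives twice per penalty parameter. We determine how far this can be improved by deterministic methods that retain his penalty function and stopping test. For functions with bounded third derivatives, the supremum of the orders that can be guaranteed with $m$ evaluations per parameter is $3\cdot 2^{m-2}$. With one evaluation and Hölder smoothness $r$, it is $r/2$ for $2<r\le3$, $(3+\sqrt{8r-15})/4$ for $3\le r\le5$ and, if the dimension is unrestricted, $2$ for $r\ge5$. An explicit algorithm attains every smaller order, given bounded iterates and a nondegenerate limit point. Examples with a single constraint exclude every larger order.

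**Key words.** constrained optimization, quadratic penalty function, order of convergence, lower bounds

**AMS(MOS) subject classifications.** 65K05, 90C30

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad(x\in R^n)\qquad\text{subject to } c_i(x)=0,\quad i=1,\dots,t, \tag{1.1}$$

where $t\ge1$, together with the penalty function

$$\Phi(x,\mu)=f(x)+u^Tc(x)+\frac1{2\mu}\|c(x)\|^2, \tag{1.2}$$

in which the vector $u$ is fixed. A sequential penalty method lets $\mu$ decrease through values $\mu_0,\mu_1,\dots$, and leaves the value $\mu_k$ once it has found a point $x_k$ with

$$\|\nabla_x\Phi(x_k,\mu_k)\|\le\gamma\mu_k . \tag{1.3}$$

Here $\gamma>0$ is a constant. Near a nondegenerate solution, the error in $x_k$ is $O(\mu_k)$. The speed of the method thus depends on how quickly $\mu_k$ can be reduced while (1.3) remains cheap to satisfy.

Gould [8] proved that, for functions with bounded third derivatives, two evaluations per parameter ultimately suffice when $\mu_{k+1}=\mu_k^\theta$ and $1<\theta<2$. He obtained the same result with one evaluation only in the absence of constraints. The analysis has been extended to other penalty terms (Benchakroun, Dussault, and Mansouri [3], Dussault [5]) and to variable $u$ (Dussault [6]). The closest work to ours is that of Dussault [7], who raises the order by extrapolations involving third and higher derivatives; see also Heeman and Forsgren [10]. Nearly quadratic one-step rates are known for primal-dual path-following (Gould et al. [9]), but the stopping tests used there do not require (1.3). We know of no earlier bound that applies to all methods based on (1.3).

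In this paper we show that, with $m$ evaluations per parameter and functions of smoothness $r$ (see § 2), the limiting order is

$$\theta^*(m,r)=\begin{cases}\tfrac r2\,(r-1)^{m-1}, & 2<r\le3,\\[2pt] \tfrac14\big(3+\sqrt{8r-15}\big), & 3\le r\le5,\ m=1,\\[2pt] 2^m, & r\ge5.\end{cases} \tag{1.4}$$

Every order between one and $\theta^*$ is attained using only first and second derivatives, provided that the iterates are bounded and have a nondegenerate limit point. No deterministic method can guarantee an order above $\theta^*$, even if it chooses its parameters adaptively and remembers all of its evaluations. Two variables suffice for the examples in the first two lines of (1.4). In the third, the dimension grows as the order approaches $\theta^*$. We do not determine the limiting order when $m\ge2$ and $3<r<5$.

In the setting of [8], where $r=3$, the best two-step order is therefore three rather than two. A single step already gives any order below $3/2$, which exceeds the order $\sqrt2$ per evaluation of [8].

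Notation and the class of methods are given in § 2, and our algorithm in § 3. Section 4 contains the assumptions and two preliminary lemmas. The algorithm is analysed in § 5, the lower bounds are proved in § 6, and the scope of the results is discussed in § 7.

## 2. Notation

Norms are Euclidean. As in [8], $g(x)$ is the gradient of $f$, $A(x)$ is the Jacobian of $c$, and $\bar g(x,\lambda)$ and $\bar G(x,\lambda)$ are the gradient and Hessian of $f+\lambda^Tc$. We put

$$K(x,\lambda,\mu)=\begin{bmatrix}\bar G(x,\lambda)&A^T(x)\\ A(x)&-\mu I\end{bmatrix},\qquad \bar\lambda(x,\mu)=u+c(x)/\mu .$$

For $z=(x,\lambda)$ and $\omega\in R^n$, let

$$F(z;\mu,\omega)=\begin{bmatrix}F_1\\F_2\end{bmatrix}=\begin{bmatrix}\bar g(x,\lambda)-\mu\omega\\ c(x)-\mu(\lambda-u)\end{bmatrix}. \tag{2.1}$$

The Jacobian of $F$ with respect to $z$ is $K(x,\lambda,\mu)$, and

$$\nabla_x\Phi(x,\mu)-\mu\omega=F_1+A^T(x)F_2/\mu . \tag{2.2}$$

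Let $r>2$ and $q=\lceil r\rceil-1$. A function is *$r$-smooth* if its derivatives of order $q$ exist and are locally Hölder continuous with exponent $r-q$. In particular, functions with bounded third derivatives are 3-smooth.

A *step* is an evaluation of $f$, $c$, and their first and second derivatives at one point. We call the results the *data* at that point. Trial points in a linesearch count as steps.

A *sequential penalty method* is any deterministic rule that uses the data from all previous steps to select the next point and a positive penalty parameter, the parameters being nonincreasing. The steps are grouped into *outer iterations* $k=0,1,\dots$. Outer iteration $k$ has a single parameter $\mu_k$, and may end only with a step whose point $x_k$ satisfies (1.3). We write $N_k$ for the total number of steps in outer iterations $0,\dots,k$.

A method has *$m$-step order* $\theta>1$ on a problem if

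(i) it completes infinitely many outer iterations, all but finitely many of which take at most $m$ steps, and

(ii) $\limsup_{k\to\infty}\theta^{-k}\log(1/\mu_k)>0$.

Requirement (ii) is deliberately weak, since this strengthens the lower bounds. Our algorithm allows $\mu_{k+1}=\mu_k^\theta$ for every $k$.

## 3. Algorithm

The algorithm is defined when $2<r\le3$ and $m\ge1$, and when $3<r\le5$ and $m=1$. It replaces each function $\varphi\in\{f,c_1,\dots,c_t\}$ by a polynomial model $\tilde\varphi$.

The *Taylor model at $x$* is the Taylor polynomial of degree two.

When $3<r\le5$, we put $s=r-3$ and also use a *two-point model at $(x,x')$*. Write $x'=x+hv$ with $h>0$ and $\|v\|=1$, and let

$$\varphi_0(\tau)=\varphi(x+\tau v),\qquad\varphi_1(\tau)=\nabla\varphi(x+\tau v),\qquad\varphi_2(\tau)=\nabla^2\varphi(x+\tau v).$$

Let $P_i$ be the Hermite interpolant of $\varphi_i$ with a node of multiplicity $3-i$ at $0$ and a node of multiplicity $n_i=\min(\lceil s\rceil,3-i)$ at $h$. The model is

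$$\tilde\varphi(x+\tau v+w)=P_0(\tau)+P_1(\tau)^Tw+\tfrac12w^TP_2(\tau)w\qquad(v^Tw=0). \tag{3.1}$$

It depends only on the data at $x$ and $x'$. If $x'=x$, we set $v=0$ and use the Taylor model.

By the *linesearch iteration* we mean Step 1 of the algorithm in [8], which is a descent method for $\Phi(\cdot,\mu)$. We define $\gamma_k=\gamma(k+1)/(k+2)$.

**Step 0** [Initialization]. A decreasing sequence $\{\mu_k\}$ and a starting point are given. Use the linesearch iteration to find $x_0$ with $\|\nabla_x\Phi(x_0,\mu_0)\|\le\gamma_0\mu_0$. Set $x_{-1}=x_0$ and $k=0$.

**Step 1** [Choose a target]. Set $\nu=\mu_{k+1}$, $\omega_k=\nabla_x\Phi(x_k,\mu_k)/\mu_k$, and $z^0=(y^0,\lambda^0)=(x_k,\bar\lambda(x_k,\mu_k))$.

**Step 2** [Trials]. For $l=1,\dots,m+1$, do the following.

> **Step 2.1** [Form the models]. If $r>3$ and $l=1$, take the two-point models at $(x_k,x_{k-1})$. Otherwise take the Taylor models at $y^{l-1}$. Let $\tilde F$ be $F(\cdot;\nu,\omega_k)$ with $f$ and $c$ replaced by their models.
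>
> **Step 2.2** [Solve the model equations]. Starting from $z^{l-1}$, apply two Newton iterations to $\tilde F=0$, obtaining $z^l=(y^l,\lambda^l)$. If a singular matrix is met, go to Step 3.
>
> **Step 2.3** [Evaluate and test]. Evaluate the data at $y^l$. If $\|\nabla_x\Phi(y^l,\nu)\|\le\gamma_{k+1}\nu$, accept $x_{k+1}=y^l$, increase $k$ by one, and go to Step 1.

**Step 3** [Safeguard]. Use the linesearch iteration from $x_k$ to find $x_{k+1}$ with $\|\nabla_x\Phi(x_{k+1},\nu)\|\le\gamma_{k+1}\nu$. Increase $k$ by one and go to Step 1.

[End of the algorithm].

Each trial costs one step, and every $x_k$ satisfies (1.3).

Two features account for the speed. First, (2.2) shows that the test requires constraint values to within $O(\nu^2)$ but gradients only to within $O(\nu)$. A quadratic model predicts values one order more accurately than gradients, and so suits this imbalance. Second, we aim to preserve the scaled gradient $\omega_k$ instead of reducing it to zero. Consecutive iterates then become almost collinear with the solution, so the two-point model is used close to the line on which it is most accurate.

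Quadratic models of constraints are familiar (see, e.g., Anitescu [1]). So are higher-order terms estimated from earlier iterates (Schnabel and Chow [12], Welzel and Hauser [14]). Residuals proportional to $\mu$ are used in infeasible interior-point methods (see, e.g., Stoer, Wechs, and Mizuno [13]).

## 4. General assumptions and consequences

The following assumptions are in force in this section and the next.

*Assumption 1* (AS.1). Every call of the linesearch iteration terminates, and $\{x_k\}$ is bounded.

*Assumption 2* (AS.2). The sequence $\{x_k\}$ has a limit point $x^*$ at which $A(x^*)$ has full row rank and $K_*=K(x^*,\lambda^*,0)$ is nonsingular. Here $\lambda^*$ minimizes $\|\bar g(x^*,\lambda)\|$.

*Assumption 3* (AS.3). The functions $f$ and $c_i$ are $r$-smooth.

*Assumption 4* (AS.4). There are constants $\sigma<1$ and $1<\theta<\theta^*(m,r)$ such that $\mu_k^\theta\le\mu_{k+1}\le\sigma\mu_k$ for all $k$.

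*Remark.* Assumption (AS.1) holds if all iterates stay in a bounded set [8, § 4]. As in [8, Thm. 4.1], $x^*$ is a Kuhn–Tucker point with multipliers $\lambda^*$. Indeed, along a subsequence converging to $x^*$, (1.3) and the rank condition give $\bar\lambda(x_k,\mu_k)\to\lambda^*$ and $\bar g(x^*,\lambda^*)=0$. Hence $c(x_k)=\mu_k(\bar\lambda(x_k,\mu_k)-u)\to0$.

We write $z^*=(x^*,\lambda^*)$. Constants implied by $O(\cdot)$ never depend on $k$ or $\omega$.

**LEMMA 4.1.** *There are a closed ball $U$ about $z^*$ and a neighbourhood $V$ of $x^*$ such that, for all small $\mu>0$ and all $\|\omega\|\le\gamma$, the following hold.*

(i) *$\|z-z'\|\le2\|K_*^{-1}\|\,\|F(z;\mu,\omega)-F(z';\mu,\omega)\|$ for $z,z'\in U$.*

(ii) *$F(\cdot;\mu,\omega)$ has a unique zero $Z(\mu,\omega)$ in $U$, and $Z(\mu,\omega)=z^*+O(\mu)$. If $r\ge3$, then*

$$Z(\mu,\omega)=z^*+\mu K_*^{-1}\begin{bmatrix}\omega\\ \lambda^*-u\end{bmatrix}+O(\mu^2). \tag{4.1}$$

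(iii) *If $x\in V$ and $\nabla_x\Phi(x,\mu)=\mu\omega$, then $(x,\bar\lambda(x,\mu))=Z(\mu,\omega)$.*

*Proof.* Choose $U$ so that $\|K(x,\lambda,\mu)-K_*\|\le1/(2\|K_*^{-1}\|)$ on $U$ for small $\mu$. The map $z\mapsto z-K_*^{-1}F(z;\mu,\omega)$ then has Lipschitz constant $\frac12$, which gives (i). This map moves $z^*$ by $O(\mu)$, so it has a unique fixed point in $U$, at distance $O(\mu)$ from $z^*$. If $r\ge3$, then $K$ is Lipschitz continuous on $U$, and expanding $F$ about $z^*$ gives (4.1).

In (iii) we have $A^T(x)\bar\lambda=\mu\omega-g(x)$. Thus $\bar\lambda$ is close to $\lambda^*$ when $V$ and $\mu$ are small, and $(x,\bar\lambda)$ is a zero of $F$ in $U$. □

Put $\bar r=\min(r,3)$. At $x+d$, the Taylor model at $x$ has error $O(\|d\|^{\bar r})$ in value and $O(\|d\|^{\bar r-1})$ in gradient. The corresponding result for (3.1) is as follows.

**LEMMA 4.2.** *Let $3<r\le5$, and let $x$, $x'$, and $x+d$ range over a bounded set. The two-point model at $(x,x')$ has bounded coefficients and the same data at $x$ as $\varphi$. If $w$ is the component of $d$ orthogonal to $v$ and $H=\max(\|x'-x\|,\|d\|)$, then*

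$$(\varphi-\tilde\varphi)(x+d)=O(\|w\|^3+\|d\|^3H^s),\qquad\nabla(\varphi-\tilde\varphi)(x+d)=O(\|w\|^2+\|d\|^2H^s). \tag{4.2}$$

*Proof.* If $x'=x$, then $w=d$ and the result is Taylor's theorem. Suppose that $x'\ne x$, and write $d=\tau v+w$. The interpolation conditions at $0$ give agreement of the data at $x$. The coefficients of $P_i$ in Newton form are divided differences. They are bounded in terms of derivatives of $\varphi$ of order at most $2+n_i\le\lceil r\rceil-1$.

Let $E$ be a component of $\varphi_i-P_i$, and put $j=3-i$ and $s_i=\min(s,j)$. By Rolle's theorem, every derivative of $E$ of order at most $j+n_i-1$ vanishes somewhere in $[0,h]$. The derivative of order $j+n_i-1$ of $P_i$ is constant, while that of $\varphi_i$ is Hölder continuous with exponent $s_i-n_i+1$. This derivative of $E$ is therefore $O(H^{s_i-n_i+1})$ on $[-H,H]$. Integrating once if $n_i=2$, we find $E^{(j)}=O(H^{s_i})$. As $E$ has a zero of multiplicity $j$ at $0$,

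$$E(\tau)=O(|\tau|^{3-i}H^{s_i}),\qquad E'(\tau)=O(|\tau|^{2-i}H^{s_i}). \tag{4.3}$$

Since $\varphi$ has continuous third derivatives, the function

$$\varphi(x+\tau v+w)-\varphi_0(\tau)-\varphi_1(\tau)^Tw-\tfrac12w^T\varphi_2(\tau)w$$

is $O(\|w\|^3)$, and its gradient with respect to $(\tau,w)$ is $O(\|w\|^2)$. Whenever $s_i=s$, (4.3) shows that replacing $\varphi_i$ by $P_i$ adds $O(\|d\|^3H^s)$ to the value and $O(\|d\|^2H^s)$ to the gradient.

The only other case is $i=2$ with $s>1$. The additions are then $O(|\tau|H\|w\|^2)$ and $O(H\|w\|^2+|\tau|H\|w\|)$. These also satisfy (4.2), because $H$ is bounded, $s\le2$, and

$$|\tau|H\|w\|^2\le\|w\|^3+|\tau|^3H^3,\qquad|\tau|H\|w\|\le\|w\|^2+\tau^2H^2.\qquad\square$$

## 5. Convergence results

We first relate the outcome of a trial to the accuracy of its models. Throughout, $\nu=\mu_{k+1}$ and $Z=Z(\nu,\omega_k)$. If $k$ is large and $x_k\in V$, Lemma 4.1 gives

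$$z^0=Z(\mu_k,\omega_k)=z^*+O(\mu_k),\qquad\|z^0-Z\|=O(\mu_k). \tag{5.1}$$

**LEMMA 5.1.** *Suppose that $k$ is large and that $e=\|z^{l-1}-Z\|=O(\mu_k)$. Then $z^l$ is defined and $\|z^l-z^{l-1}\|=O(e)$.*

*Suppose further that $\delta=O(\mu_k)$ is such that $e^4=O(\delta^{\bar r})$ and the model errors at $y^l$ are $O(\delta^{\bar r})$ in value and $O(\delta^{\bar r-1})$ in gradient. Then*

(i) *$\|z^l-Z\|=O(\delta^{\bar r-1})$;*

(ii) *if $\delta=O(\nu^\beta)$ for a fixed $\beta>2/\bar r$, then $y^l$ is accepted for large $k$.*

*For Taylor models we may take $\delta=e$.*

*Proof.* At $z^{l-1}$, the map $\tilde F$ equals $F$, which is $O(e)$, and its Jacobian equals $K$, which has a bounded inverse. The Jacobian of $\tilde F$ is uniformly Lipschitz continuous on $U$, since the models have bounded coefficients. The first Newton iteration therefore moves by $O(e)$ and leaves a residual $O(e^2)$. The second moves by $O(e^2)$ and leaves a residual $O(e^4)$. This proves the first assertion and justifies the choice $\delta=e$ for Taylor models.

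Allowing for the model errors, we have $F_1=O(\delta^{\bar r-1})$ and $F_2=O(\delta^{\bar r})$ at $z^l$. Lemma 4.1(i) gives (i). Under the hypothesis of (ii), equation (2.2) gives

$$\nabla_x\Phi(y^l,\nu)/\nu-\omega_k=O\big(\nu^{\beta(\bar r-1)-1}+\nu^{\beta\bar r-2}\big).$$

Both exponents are positive because $\bar r>2$. By (AS.4), the right-hand side decays at least geometrically in $k$. It is thus ultimately smaller than $\gamma_{k+1}-\gamma_k=\gamma/((k+2)(k+3))$. Since $\|\omega_k\|\le\gamma_k$, the point is accepted. □

**THEOREM 5.2.** *Suppose that* (AS.1)–(AS.4) *hold with $2<r\le3$. Then $x_k=x^*+O(\mu_k)$, and all but finitely many outer iterations take at most $m$ steps.*

*Proof.* Let $k$ be large with $x_k\in V$. By (5.1) and Lemma 5.1(i), every trial that is made satisfies

$$\|z^l-Z\|=O\big(\mu_k^{(r-1)^l}\big).$$

If trial $m$ is reached, then (AS.4) gives $\delta=O(\nu^\beta)$ with $\beta=(r-1)^{m-1}/\theta>2/r$, and the trial is accepted. Hence one of the first $m$ trials is accepted.

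The accepted point is within $O(\mu_k)$ of $x^*$, and so lies in $V$. There are arbitrarily large $k$ with $x_k\in V$, and the result follows from (5.1) by induction. □

With two-point models, we must also show that the iterates become nearly collinear with $x^*$ and remain so.

**THEOREM 5.3.** *Suppose that* (AS.1)–(AS.4) *hold with $3<r\le5$ and $m=1$. Then $x_k=x^*+O(\mu_k)$, and all but finitely many outer iterations take one step.*

*Proof.* The number $\theta^*(1,r)$ is the positive root of $2\theta^2=3\theta+s$. Therefore

$$\theta<2,\qquad 3/\theta+s/\theta^2>2. \tag{5.2}$$

Let $k$ be large with $x_k\in V$. In the first trial, $d=y^1-x_k=O(\mu_k)$, and $H$ is bounded by (AS.1). Lemmas 4.2 and 5.1, with $\delta=\mu_k$, give

$$\|z^1-Z\|=O(\mu_k^2)=O(\nu),\qquad y^1=x^*+O(\nu). \tag{5.3}$$

If a second trial is needed, it has $\delta=O(\nu)$. It is therefore accepted, with $\|z^2-Z\|=O(\nu^2)$. In either case $x_{k+1}\in V$. By induction, these conclusions and (5.1) hold for all large $k$.

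Now define

$$p_k=x_k-x^*-\frac{\mu_k}{\mu_{k-1}}(x_{k-1}-x^*),$$

and call $k$ *aligned* if $\|p_k\|\le\mu_k^{4/3}$. The points $z^0$ and $Z$ correspond to the same vector $\omega_k$, so (4.1) gives

$$Z-z^*-(\nu/\mu_k)(z^0-z^*)=O(\nu\mu_k)=O(\nu^{3/2}).$$

If trial $l$ is the accepted one, it follows that

$$\|p_{k+1}\|\le\|z^l-Z\|+O(\nu^{3/2}). \tag{5.4}$$

In particular, if a second trial is needed at a large index $k$, then $k+1$ is aligned.

Suppose that a large index $k$ is aligned. With $\alpha=\mu_k/\mu_{k-1}\le\sigma$, we have

$$(1-\alpha)(x_k-x^*)=p_k+\alpha(x_{k-1}-x_k).$$

The component of $x^*-x_k$ orthogonal to $v$ is therefore $O(\mu_k^{4/3})$. By (5.3), the first trial has

$$\|w\|=O(\mu_k^{4/3}+\nu),\qquad\|d\|=O(\mu_k),\qquad H=O(\mu_{k-1}).$$

Lemma 4.2 shows that Lemma 5.1 now applies with

$$\delta=\mu_k^{4/3}+\nu+\mu_k\mu_{k-1}^{s/3}=O(\nu^\beta),\qquad\beta=\min\Big(\frac4{3\theta},\ 1,\ \frac1\theta+\frac s{3\theta^2}\Big).$$

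By (5.2), $\beta>2/3$. The first trial is thus accepted, and $\|z^1-Z\|=O(\nu^{2\beta})=o(\nu^{4/3})$. Then (5.4) shows that $k+1$ is aligned.

Hence, beyond some index, a second trial is needed at most once. □

**COROLLARY 5.4.** *Let $(m,r)$ be covered by* (1.4) *and let $1<\theta<\theta^*(m,r)$. There is a sequential penalty method with $\mu_{k+1}=\mu_k^\theta$ that has $m$-step order $\theta$ whenever* (AS.1)–(AS.3) *hold. Its outer iterates converge with R-order at least $\theta$, and with Q-order $\theta$ if $u\ne\lambda^*$.*

*Proof.* Take $\mu_0<1$, so that (AS.4) holds. Theorems 5.2 and 5.3 cover the first two lines of (1.4). If $r\ge5$, run the one-step algorithm for $r=5$ with exponent $\theta^{1/m}$, and merge each $m$ consecutive outer iterations into one that carries the last of their parameters.

If $u\ne\lambda^*$, then $c(x_k)=\mu_k(\lambda^*-u)+o(\mu_k)$. The ratio $\|x_k-x^*\|/\mu_k$ is then bounded away from zero as well as from above. □

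## 6. Lower bounds

We construct a problem while the method runs, using changes that preserve all data already supplied. This is the classical adversary argument of Brent, Winograd, and Wolfe [4] and Nemirovsky and Yudin [11]. The ingredient particular to penalty methods is Lemma 6.3: if $\mu$ is too small, an undetected change in the constraint makes the test (1.3) fail. A point that passes the test must therefore lie some distance from the solution, and this limits what its data can reveal.

Let $t=1$, $n\ge2$, and $r>2$. The function $\Phi$ depends on $f$ and $u$ only through $f+uc$, and the data of $(f,c)$ and $(f+uc,c)$ determine each other. We may therefore take $u=0$. Write $x=(\hat x,\zeta)$ with $\zeta\in R$, and let $\partial$ denote $\partial/\partial\zeta$.

Let $\|\cdot\|_r$ be the sum of the supremum norms of the derivatives of orders $0,\dots,\lfloor r\rfloor$. If $r$ is not an integer, add the Hölder seminorm of exponent $r-\lfloor r\rfloor$ of the highest of these. The class $\mathcal P$ consists of the problems

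$$f(x)=\tfrac12\|\hat x\|^2-\zeta+\varphi(x),\qquad c(x)=\zeta+\psi(x), \tag{6.1}$$

where $\varphi,\psi\in C^{\lfloor r\rfloor}$ vanish outside the unit ball and $\|\varphi\|_r+\|\psi\|_r\le1/100$. These problems are $r$-smooth. For $r=3$ they have bounded, continuous third derivatives.

A step at a point $\xi$ with parameter $\nu$ is called *successful* if $\|\nabla_x\Phi(\xi,\nu)\|\le\gamma\nu\le\frac14$. We put $L=2\gamma+2$.

**LEMMA 6.1.** *Each problem in $\mathcal P$ has exactly one Kuhn–Tucker point $x^*$, and $\|x^*\|\le\frac14$. The matrix $K(x^*,\lambda^*,0)$ is nonsingular with one negative eigenvalue, and $\Phi(\cdot,\mu)$ has bounded level sets. A successful step satisfies*

$$\nu/2\le c(\xi)\le3\nu/2,\qquad\nu/3\le\|\xi-x^*\|\le L\nu. \tag{6.2}$$

*Proof.* After its last two components are interchanged, the map $(\bar g,c)$ takes the form

$$\Psi(z)=(\hat x,\zeta,\lambda-1)+S(z),$$

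where $S$ is a reordering of $(\nabla\varphi+\lambda\nabla\psi,\psi)$. On $R^n\times[0,2]$, both $\|S\|$ and the Lipschitz constant of $S$ are less than $\frac14$. By the contraction principle, $\Psi$ has a unique zero $z^*$ in this set, $\|x^*\|\le\frac14$, and

$$\|z-z^*\|\le\tfrac43\|\Psi(z)\|. \tag{6.3}$$

Every Kuhn–Tucker multiplier equals $(1-\partial\varphi)/(1+\partial\psi)\in[0,2]$, so there is no other Kuhn–Tucker point.

The matrix $K(x^*,\lambda^*,0)$ is within $\frac14$ of a symmetric matrix with eigenvalues $1,\dots,1,-1$. Outside the unit ball, $\Phi$ is a strictly convex quadratic, so its level sets are bounded.

The bounds on $c(\xi)$ follow from

$$\partial\Phi=-1+\partial\varphi+(c/\nu)(1+\partial\psi).$$

Since $\|\nabla c\|\le1.01$ and $c(x^*)=0$, they imply that $\|\xi-x^*\|\ge\nu/3$. Finally, $\|\Psi(\xi,c(\xi)/\nu)\|\le(\gamma+\frac32)\nu$, and (6.3) gives the remaining bound. □

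Thus the algorithm of § 3 satisfies (AS.1)–(AS.3) on every problem in $\mathcal P$.

Consider a problem in $\mathcal P$ with solution $x^*$, and a finite set $Q$ of points already evaluated. A pair $(\rho,R)$ with $0<\rho\le R\le\frac12$ is a *gap* if there is a unit vector $a$ such that

$$a^T(x^*-\xi)=\rho\quad\text{for every }\xi\in Q\text{ with }\|\xi-x^*\|<R .$$

Every point of $Q$ is then at distance at least $\rho$ from $x^*$. Note also that $R^{r-3}\rho\le R^{r-2}\le1$.

Fix a smooth function $\chi$ that has compact support in the open unit ball and equals one on the ball of radius $\frac12$. Given a gap and a unit vector $b$, put $\ell(x)=\rho+a^T(x-x^*)$ and

$$\pi_1(x)=R^{r-3}\ell(x)^2\,b^T(x-x^*)\,\chi\Big(\frac{x-x^*}R\Big),\qquad\pi_2(x)=R^{r-3}\ell(x)^3\chi\Big(\frac{x-x^*}R\Big).$$

Each is $R^r$ times a function of $(x-x^*)/R$ whose derivatives of any given order are uniformly bounded. Hence $\|\pi_i\|_r\le B$, where $B\ge1$ depends only on $n$ and $r$. Both functions vanish outside the unit ball.

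In the next two lemmas, $0<\varepsilon\le1$ and the modified problem is assumed to belong to $\mathcal P$.

**LEMMA 6.2.** *Let $(\rho,R)$ be a gap. Suppose that $b$ has last component zero and is orthogonal to $\xi-x^*$ for every $\xi\in Q$ with $\|\xi-x^*\|<R$. Subtracting $\varepsilon\pi_1$ from $\varphi$ preserves the data on $Q$ and moves the solution by a vector $d$ with*

$$b^Td\ge\tfrac23\Delta,\qquad\|d\|\le\tfrac43\Delta,\qquad\text{where }\Delta=\varepsilon R^{r-3}\rho^2\le\varepsilon\rho .$$

*Proof.* At each point of $Q$, either all three affine factors of $\pi_1$ vanish or the cut-off vanishes in a neighbourhood. The data are therefore unchanged.

At the old $z^*$, the new map $\Psi$ equals $-\Delta(b,0)$. The change $D$ in $z^*$ thus satisfies $\|D-\Delta(b,0)\|\le\frac14\|D\|$. Hence $\|D\|\le\frac43\Delta$ and $\|D-\Delta(b,0)\|\le\frac13\Delta$, which give the result. □

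**LEMMA 6.3.** *Let $(\rho,R)$ be a gap and put $\kappa=(40L)^{-2}$. Suppose that a new step $(\xi,\nu)$ would be successful and that*

$$\nu^2\le\kappa\varepsilon R^{r-3}\rho^3. \tag{6.4}$$

*Adding $\varepsilon\pi_2$ to $\psi$ preserves the data on $Q$ and makes the step unsuccessful. The solution moves by at most $9\varepsilon\rho$ and remains at distance at least $\nu/3$ from $\xi$.*

*Proof.* The data on $Q$ are preserved for the same reason as before. By (6.4), $\nu\le\rho/(40L)$, and so $\|\xi-x^*\|\le\rho/40$ by (6.2). The cut-off therefore equals one near $\xi$, and $\ell(\xi)\ge\rho/2$. Put $\eta=\varepsilon\pi_2(\xi)$. Then

$$\eta\ge\tfrac18\varepsilon R^{r-3}\rho^3\ge200L^2\nu^2,\qquad|\varepsilon\,\partial\pi_2(\xi)|\le3\eta/\ell(\xi)\le6\eta/\rho .$$

The change in $\partial\Phi(\xi,\nu)$ is

$$\frac\eta\nu\,\partial c_{\rm new}(\xi)+\frac{c_{\rm old}(\xi)}\nu\,\varepsilon\,\partial\pi_2(\xi)\ \ge\ \frac{0.99\,\eta}\nu-\frac{9\eta}\rho\ \ge\ \frac\eta{2\nu}\ >\ 2\gamma\nu .$$

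Thus the test now fails. Since $c_{\rm new}(\xi)\ge\nu/2$, the new solution is at distance at least $\nu/3$ from $\xi$.

Finally, at the old $z^*$ the new $\Psi$ has norm at most $\varepsilon R^{r-3}(6\rho^2+\rho^3)\le6.5\,\varepsilon\rho$. The bound on the movement follows from (6.3). □

We use these lemmas as follows. Start from $\varphi=\psi=0$. When the method proposes its $j$th step $(\xi_j,\nu_j)$, $j=0,1,\dots$, modify the current problem with $Q=\{\xi_0,\dots,\xi_{j-1}\}$, and then supply the data at $\xi_j$. Let

$$\varepsilon_i=2^{-i}/(400B).$$

Each modification will have $\varepsilon\le\varepsilon_i$ for some $i$, and each index $i$ will be used at most twice. The norms of the modifications then sum to at most $1/100$. All intermediate problems belong to $\mathcal P$, and they converge in $\|\cdot\|_r$ to a problem in $\mathcal P$. This final problem has exactly the data that were supplied, so the method takes the same steps on it.

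In the following theorems, the method is any sequential penalty method, and the bounds are asserted whenever it completes infinitely many outer iterations. The bounds are trivial unless $\mu_k\to0$. We may thus suppose that all but finitely many outer iterations end with a successful step.

**THEOREM 6.4.** *Let $r>2$ and $n\ge2$. For every method, there are a problem in $\mathcal P$ and a constant $C$ such that*

$$\log(1/\mu_k)\le C\,(r/2)^k(r-1)^{N_k-k}\quad\text{for all }k. \tag{6.5}$$

*Proof.* We maintain numbers $R_j$, with $R_0=\frac12$, such that before step $j$ all earlier points are at distance at least $R_j$ from the current solution. Then $(R_j,R_j)$ is a gap.

Given $(\xi_j,\nu_j)$, let $b$ be the first coordinate vector, with its sign chosen so that $b^T(x^*-\xi_j)\ge0$. Apply Lemma 6.2 with $\varepsilon_j$, and write $\Delta_j=\varepsilon_jR_j^{r-1}$. The new solution is at distance at least $\frac23\Delta_j$ from $\xi_j$, and at least $R_j/2$ from the earlier points. There are now three cases.

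(a) The step is unsuccessful. We make no further change.

(b) The step is successful and $\nu_j^2\le\kappa\varepsilon_j(R_j/2)^r$. By (6.2), $\nu_j\ge2\Delta_j/(3L)$. Apply Lemma 6.3 with $\varepsilon_j$ and the gap $(R_j/2,R_j/2)$. The step becomes unsuccessful. The solution is then at distance at least $2\Delta_j/(9L)$ from $\xi_j$, and at least $R_j/4$ from the earlier points.

(c) The step is successful and $\nu_j^2>\kappa\varepsilon_j(R_j/2)^r$. We make no further change. By (6.2),

$$\|\xi_j-x^*\|\ge\nu_j/3>\tfrac13(\kappa\varepsilon_j)^{1/2}(R_j/2)^{r/2}.$$

Let $q_j=r/2$ in case (c), and $q_j=r-1$ otherwise. For a sufficiently small constant $\kappa_1=\kappa_1(\gamma,r)>0$, the choice

$$R_{j+1}=\kappa_1\varepsilon_jR_j^{q_j}$$

preserves the required distances and gives $\nu_j\ge R_{j+1}$ in case (c).

The numbers $D_j=\log(1/R_j)$ satisfy $D_{j+1}=q_jD_j+O(j+1)$. Dividing by $q_0\cdots q_j\ge(r/2)^{j+1}$ and summing, we obtain $D_{j+1}=O(q_0\cdots q_j)$.

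For large $k$, outer iteration $k$ ends in case (c), so that $\log(1/\mu_k)\le D_{N_k}$. At least $k-O(1)$ of the first $N_k$ steps fall under case (c). Since $r/2<r-1$, (6.5) follows. □

When $r>3$ and each outer iteration takes one step, a sharper bound comes from gaps whose ball contains the latest iterate.

**THEOREM 6.5.** *Let $r\ge3$ and $n\ge2$. For every method, there is a problem in $\mathcal P$ with the following property. If all but finitely many outer iterations take one step, then for some $\kappa_2>0$ and all large $k$,*

$$\mu_{k+1}^2\ge\kappa_2\,\mu_k^3\,\mu_{k-1}^{r-3}. \tag{6.6}$$

*In that case $\log(1/\mu_k)\le C\big(\tfrac14(3+\sqrt{8r-15})\big)^k$ for some constant $C$.*

*Proof.* We keep the current solution distinct from every evaluated point. Let $i$ be the number of modifications made so far. Given $(\xi_j,\nu_j)$, proceed as follows.

(a) If $\xi_j=x^*$, apply Lemma 6.2 with a gap $(R,R)$ whose ball contains no earlier point. Take $\varepsilon\le\varepsilon_i$ so small that the solution moves by less than $\nu_j/3$. By (6.2), the step is unsuccessful.

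(b) If the step would be successful and some gap satisfies (6.4) with $\varepsilon=\varepsilon_i$, apply Lemma 6.3.

(c) Otherwise, make no change.

In (a) and (b), the new solution differs from $\xi_j$. It also differs from the earlier points, since it moves by less than the value $\rho$ of the gap used. Moreover, every modification produces an unsuccessful step.

Suppose that all but finitely many outer iterations take one step. Then all late steps are successful, so only finitely many modifications occur. Thus $i$ and $x^*$ are ultimately constant.

Consider the step that produces $x_{k+1}$, with $k$ large. The earlier points consist of a fixed finite set not containing $x^*$, together with points $x_h$, $h\le k$, for which $\|x_h-x^*\|\ge\mu_h/3$. Put

$$R=\mu_{k-1}/3,\qquad\rho=\min(\|x_k-x^*\|,R)\ge\mu_k/3 .$$

Only $x_k$ can be at distance less than $R$ from $x^*$. Hence $(\rho,R)$ is a gap, with $a$ in the direction of $x^*-x_k$. As rule (b) was not applied, (6.4) fails for this gap. This proves (6.6).

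Let $E_k=\log(1/\mu_k)+C_1$. Since $r>2$, taking $C_1$ large turns (6.6) into

$$2E_{k+1}\le3E_k+(r-3)E_{k-1}.$$

By induction, $E_k\le C\theta^k$, where $\theta$ is the positive root of $2\theta^2=3\theta+r-3$. □

It remains to show that smoothness beyond $r=5$ brings no gain that is independent of the dimension. For this we use a chain of cubic terms in orthogonal directions, as in Arjevani, Shamir, and Shiff [2]. The cut-off allows an infinite chain to fit into a fixed dimension.

**THEOREM 6.6.** *Let $r\ge3$ and $\vartheta>2$. Choose an integer $W\ge1$ with $\vartheta>2+(r-3)\vartheta^{-W}$, and let $n\ge W+3$. For every method, there are a problem in $\mathcal P$ and a constant $C$ such that $\log(1/\mu_k)\le C\vartheta^{N_k}$ for all $k$.*

*Proof.* Starting from $\rho_0=\frac12$ and any unit vector $a_0$, we construct numbers $0<\rho_{j+1}\le\rho_j/100$ and unit vectors $a_j$ such that, before step $j$,

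$$a_j^T(x^*-\xi_i)=\rho_j\quad(j-W\le i<j),\qquad\|x^*-\xi_i\|\ge\rho_{i+1}/2\quad(i<j). \tag{6.7}$$

Only indices $i\ge0$ are meant. Put $R_j=\frac12$ for $j\le W$, and $R_j=\rho_{j-W}/2$ otherwise. By (6.7), $(\rho_j,R_j)$ is a gap.

Given $\xi_j$, choose a unit vector $b$ that has last component zero and is orthogonal to $\xi_i-x^*$ for $j-W\le i\le j$. This imposes at most $W+2<n$ linear conditions. Apply Lemma 6.2 with $\varepsilon_j$, and set $a_{j+1}=b$ and $\rho_{j+1}=b^Td$. Then

$$\tfrac23\varepsilon_jR_j^{r-3}\rho_j^2\le\rho_{j+1}\le\rho_j/100,\qquad\|d\|\le2\rho_{j+1},$$

and the first part of (6.7) holds for $j+1$. The second part also holds. Indeed, $\xi_i$ is at distance at least $\rho_{i+1}$ from the solution just after step $i$, and the later movements total at most $2\sum_{h\ge i+2}\rho_h<\rho_{i+1}/2$.

For $j>W$, the numbers $D_j=\log(1/\rho_j)$ satisfy

$$D_{j+1}\le2D_j+(r-3)D_{j-W}+O(j).$$

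By the choice of $W$ and induction, $D_j=O(\vartheta^j)$. If step $j$ is successful, (6.2) gives $L\nu_j\ge\rho_{j+1}$, and the result follows. □

**COROLLARY 6.7.** *Let $(m,r)$ be covered by* (1.4) *and let $\theta>\theta^*(m,r)$. Every sequential penalty method fails to have $m$-step order $\theta$ on some problem in $\mathcal P$. We may take $n=2$ in the first two lines of* (1.4), *while in the third $n$ depends on $m$, $r$, and $\theta$.*

*Proof.* A method of $m$-step order $\theta$ has $N_k\le mk+O(1)$. Apply Theorem 6.4, 6.5, or 6.6, respectively, taking $2<\vartheta<\theta^{1/m}$ in the last case. □

Corollaries 5.4 and 6.7 together establish (1.4). By (6.2), the errors $\|x_k-x^*\|$ in these examples are comparable with $\mu_k$, so the same limits apply to the R-order of the outer iterates.

## 7. Comments

(i) For $r=3$, the best order per evaluation is $\theta^*(m,3)^{1/m}=2(3/4)^{1/m}$. This is always below the local order two of Newton's method applied to the Kuhn–Tucker equations. The bound (6.5) becomes

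$$\log(1/\mu_k)\le C\,2^{N_k}(3/4)^k .$$

In the worst case, each outer iteration therefore costs the equivalent of $\log_2(4/3)\approx0.415$ evaluations relative to Newton's method, however the steps are distributed.

(ii) The modifications in Theorem 6.4 vanish near all earlier points. That theorem consequently remains true if a step returns all derivatives of order at most $\lfloor r\rfloor$. In particular, exact third derivatives cannot improve on $3\cdot2^{m-2}$ when they are known only to be bounded and continuous.

Conversely, suppose that all derivatives of order less than $r$ are available. Use Taylor models of degree $\lceil r\rceil-1$ in every trial, and $\lceil\log_2r\rceil$ Newton iterations in Step 2.2. The residual $O(e^4)$ in Lemma 5.1 is then replaced by $O(e^r)$, and the proofs of that lemma and of Theorem 5.2 apply with $\bar r=r$. With this information, the limiting order is $\frac r2(r-1)^{m-1}$ for all $m\ge1$ and $r>2$.

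(iii) Since $\theta^*(m,r)\to1$ as $r\to2$, no $m$-step order greater than one can be guaranteed for functions that are only twice continuously differentiable.

(iv) The lower bounds concern methods that keep $u$ fixed, use the tolerance $\gamma\mu$, and evaluate the problem functions at their outer iterates. We have counted evaluations in exact arithmetic. Each trial of our algorithm also requires two linear solves, and we make no claim about its performance in finite precision.

(v) For $m\ge2$ and $3<r<5$, our results place the limiting order between $\max(3\cdot2^{m-2},\theta^*(1,r)^m)$ and $2^m$. Its exact value remains open, as does the question of whether the order $\theta^*(m,r)$ itself is attained.
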